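# Decoy-and-Hedge: The Exchange Rate between Submissions and Reward Labels in Pass@$k$ Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pass@$k$ inference, a language model generates many responses, a reward model helps to choose $k$ of them, and the best of the $k$ counts. For a given reward model, the optimal regret contains a term that does not shrink with $k$: the model's error at the optimal response. We study the problem end to end, with the reward model learned from $n$ labels, and ask how many labels a submission is worth. With standard training, Best-of-$N$ and Best-of-Majority can gain nothing from $k$. We propose Decoy-and-Hedge (DaH), which adds $k-1$ random decoy rewards to the labels, subtracts them after regression, and spends half of its submissions on the most uncertain responses. Under Gaussian label noise and for every reward class, its regret is bounded by the rate for learning a normalized sum of $k$ rewards from $nk$ labels, times the square root of the coverage coefficient. As a result, Pass@$k$ with $n$ labels has the minimax rate of Pass@1 with $nk^\beta$ labels. The exchange rate is $\beta=1$ for linear and kernel rewards, $\beta=1-1/(2s)$ for convex classes with metric entropy $\delta^{-1/s}$ and $s>1/2$, and $\beta=0$ for finite classes. We prove matching lower bounds in each case.

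## 1 Introduction

A learning system can be improved by spending more on training or more at test time, and experiments show that one can substitute for the other (Jones, 2021). For language models, a common way to spend at test time is to generate $N$ responses, submit $k$, and count the best submission (Li et al., 2022; Brown et al., 2024).

Di et al. (2025) formalized this Pass@$k$ inference problem. Their Best-of-Majority (BoM) strategy discards rare responses and submits the $k$ highest-scoring survivors. Its regret is

$$O\Big(\epsilon_{\rm opt}+\sqrt{C^*\epsilon_{\rm RM}^2/k}\Big),\tag{1}$$

and they proved a matching lower bound. Here $1/C^*$ is the probability of generating the optimal response, $\epsilon_{\rm RM}^2$ is the mean squared error of the reward model, and $\epsilon_{\rm opt}$ is its error at the optimal response.

This result treats the reward model as given. If the model is trained by regression, a squared-loss guarantee yields only $\epsilon_{\rm opt}\le\sqrt{C^*}\,\epsilon_{\rm RM}$. The first term of (1) then dominates, and the bound is no better at large $k$ than at $k=1$. This leaves a basic question open.

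*Q1: When the reward model has to be learned, do more submissions improve the rate of the regret?*

We show that they do, provided that training and selection both change. Our training procedure makes it predictable where the reward model will err, and our selection rule covers those places with extra submissions. Labels and submissions then become two ways to reduce the same regret.

*Q2: How many reward labels is a submission worth?*

We prove one upper bound for all reward classes. It is tight for each family in Table 1.

**Table 1.** Minimax regret with $n$ labels, in the worst case over each family, up to constants and in the ranges of Theorem 6.1. Smoothness $s$ means metric entropy $O(\delta^{-1/s})$, and $\gamma=s/(2s+1)$.

| Reward class | Pass@1 | Pass@$k$ (this work) | Exchange rate $\beta$ |
|---|---|---|---|
| Linear, dimension $D$ | $\sqrt{C^*D/n}$ | $\sqrt{C^*D/(nk)}$ | $1$ |
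| Kernel ball, smoothness $s$ | $\sqrt{C^*}\,n^{-\gamma}$ | $\sqrt{C^*}\,(nk)^{-\gamma}$ | $1$ |
| Ball of type $p$, smoothness $s>\frac1p-\frac12$ | $\sqrt{C^*}\,n^{-\gamma}$ | $\sqrt{C^*}\,(nk^\beta)^{-\gamma}$ | $1-\frac{1/p-1/2}{s}$ |
| Convex, smoothness $s>\frac12$ | $\sqrt{C^*}\,n^{-\gamma}$ | $\sqrt{C^*}\,(nk^\beta)^{-\gamma}$ | $1-\frac1{2s}$ |
| Finite, $K$ functions | $\sqrt{C^*\log K/n}$ | $\sqrt{C^*\log K/n}$ | $0$ |

The paper makes three contributions.

- **An exchange inequality for every reward class.** The regret of DaH is $O(\sqrt{C^*}\,\epsilon_k(\mathcal F,nk))$, where $\epsilon_k(\mathcal F,nk)$ is the rate for learning $(f_1+\dots+f_k)/\sqrt k$ from $nk$ labels (Theorem 5.1). There is no $\epsilon_{\rm opt}$ term.
- **Sharp joint scaling laws in $n$ and $k$.** We prove both the upper and the lower bounds in Table 1. For linear and kernel rewards, an explicit estimator attains the rate, also with binary labels.
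- **Limits of current practice.** Ranking by a least-squares score loses the whole gain from $k$. So does using a series model of the size that is optimal for prediction, whatever the inference strategy.

**Notations.** We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. A maximum of rewards over the empty set is $0$.

## 2 Related Work

**Inference with a given reward model.** Huang et al. (2025) determined the optimal single-response regret under a squared-error assumption, and Sriraman and Block (2026) studied the analogous question for win rates. The closest work is Di et al. (2025). We use their frequency filter, and their observation that many distinct frequent responses cannot all be badly overestimated. Appendix A compares the results.

**Learning rewards and learning lists.** Offline bandit theory gives single-response rates under single-policy coverage (Rashidinejad et al., 2021; Xie et al., 2021). Hanneke et al. (2026) characterized the binary reward classes for which choosing one good response is learnable. Charikar and Pabbaraju (2023) characterized list learnability. In learning from demonstrations, $k$ responses improve the finite-class rate by a factor of order $\log k$ (Joshi et al., 2025), and a second response can remove the $1/\varepsilon^2$ cost of estimating small biases (Chakraborty and Ma, 2026). We know of no earlier result that trades reward labels for submissions at a polynomial rate.

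**Sources of the techniques.** Adding a known random signal and later removing it is subtractive dithering (Schuchman, 1964). It appears in reinforcement learning as randomized prior functions (Osband et al., 2018). Ciosek et al. (2020) estimate uncertainty from the error made in fitting random functions. Our new step is to make the true reward one of $k$ exchangeable summands. The analysis uses the projection inequality of Hájek (1968) and the information bound of Yang and Barron (1999). Theorem 5.4 undersmooths, as is done when averaging models fitted to separate data (Zhang et al., 2015).

## 3 Pass@$k$ Inference with a Learned Reward Model

The prompt set $\mathcal X$ and the response set $\mathcal Y$ are finite, and no bound depends on their sizes. Prompts have law $\rho$, and responses come from a reference policy $\pi_{\rm ref}$. For $z=(x,y)$, put $\nu(z)=\rho(x)\pi_{\rm ref}(y|x)$ and $\|f\|^2=\mathbb E_{z\sim\nu}f(z)^2$.

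Let $\mathcal F$ be a known class of real functions of $z$. Its metric entropy $H(\delta)$ is the logarithm of the least number of $\|\cdot\|$-balls of radius $\delta$ that cover it. We treat unlabeled data as free, so the training procedure may depend on $\nu$.

**Assumption 3.1 (Labels).** The true reward $r^*$ belongs to $\mathcal F_0=\{f\in\mathcal F:0\le f\le1\}$. The learner receives $n$ independent pairs $(z_i,R_i)$ with $z_i\sim\nu$ and $R_i=r^*(z_i)+\eta_i$, where $\eta_i\sim\mathcal N(0,1)$ is independent of $z_i$.

The upper bounds also cover exact labels, since the learner can add the noise itself.

**Assumption 3.2 (Coverage).** For each $x$, some maximizer $y^*(x)$ of $r^*(x,\cdot)$ has $\pi_{\rm ref}(y^*(x)|x)\ge1/C^*$.

At test time the learner sees a fresh $x\sim\rho$, draws $N$ responses, and submits a set $\tilde{\mathcal Y}$ of at most $k$ responses. Its regret is

$$\mathrm{Regret}=\mathbb E\Big[r^*(x,y^*(x))-\max_{y\in\tilde{\mathcal Y}}r^*(x,y)\Big],$$

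where the expectation covers both training and inference.

**Definition 3.3 ($k$-fold learning rate).** For a finitely supported distribution $\mu$ on $\mathcal F$, let $\bar g=(f_1+\dots+f_k)/\sqrt k$ with independent $f_i\sim\mu$. Define

$$\epsilon_k^2(\mathcal F,m)=\sup_\mu\ \inf_q\Big\{\mathbb E\|\bar g-q\|^2+\frac{I(\bar g;q)}{m}\Big\}.$$

The infimum is over random functions $q$ that take finitely many values and are jointly distributed with $\bar g$.

For $k=1$ this is at most $\inf_\delta\{\delta^2+H(\delta)/m\}$, the classical rate for regression with $m$ labels. For larger $k$, the function $\bar g$ has the same covariance as one draw from $\mu$, but it may take more bits to describe.

## 4 Suboptimality of Existing Strategies

The usual pipeline fits a reward model for prediction and then ranks responses by it. Either step can remove the benefit of $k$.

### 4.1 Ranking by score

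Call a strategy *score-monotone* if it has three properties:

- It uses only the frequencies and scores of the sampled responses.
- It is invariant under relabeling of the responses.
- Lowering one response's score never makes that response more likely to be submitted.

With random tie-breaking, this includes Best-of-$N$, BoM with any threshold, and majority voting with any nonnegative, nondecreasing weight function.

**Theorem 4.1.** Let $C^*\ge2k$ be an integer. For all $n$ and $D$, there is an instance with a $D$-dimensional linear class on which every score-monotone strategy that uses the minimum-norm least-squares reward model satisfies, for every $N$,

$$\mathrm{Regret}\ge\tfrac1{13}\min\big\{1,\sqrt{C^*D/n}\big\}.$$

In the hard instance the optimal response is the only one with an uncertain reward. When it is underestimated, it falls below all the others at once.

### 4.2 Training for prediction

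For functions $\phi_1,\phi_2,\dots$ that are orthonormal in $L^2(\nu)$, the series estimator of size $D$ is

$$\hat r_D=\sum_{j=1}^D\hat\theta_j\phi_j,\qquad\hat\theta_j=\frac1n\sum_{i=1}^nR_i\phi_j(z_i).\tag{2}$$

On the kernel ball $\mathcal F^s=\{\sum_j\theta_j\phi_j:\sum_jj^{2s}\theta_j^2\le1\}$, the rate-optimal size for prediction is $D\asymp n^{1/(2s+1)}$.

**Theorem 4.2.** Let $2k\le\min\{D,C^*\}$. There is an instance with class $\mathcal F^s$ on which every strategy that sees the labels only through $\hat r_D$ satisfies, for some $r^*$,

$$\mathrm{Regret}\ge\tfrac14\min\big\{1,\sqrt{C^*}(2D)^{-s}\big\}.$$

At $D\asymp n^{1/(2s+1)}$ this is the Pass@1 rate. The theorem allows any uncertainty bonus, so a better selection rule alone is not enough.

## 5 Optimal Algorithm for Pass@$k$ with a Learned Reward Model

A response whose score is known to be unreliable can simply be submitted. The difficulty is that the location of a learner's errors usually depends on the unknown $r^*$. A regularized learner, for example, tends to flatten the very peak that we want to find.

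DaH weakens this dependence by hiding $r^*$ among decoys. The regression step sees only the sum of $k$ rewards, so no single one of them has much influence on where it errs.

> **Algorithm 1: Decoy-and-Hedge (DaH)**
>
> **Input:** labels $(z_i,R_i)_{i\le n}$, a distribution $\Pi$ over finitely supported priors on $\mathcal F_0$, threshold $\alpha$, budgets $N$ and $k$.
>
> *Training*
>
> 1. Draw $\mu\sim\Pi$. Draw independent decoys $f_2,\dots,f_k\sim\mu$, and let $h=f_2+\dots+f_k$.
> 2. Form the modified data $W_i=(z_i,R_i+h(z_i))$.
> 3. Take as prior the law of a sum of $k$ independent draws from $\mu$. Draw $\hat g$ from the posterior given only $W_1,\dots,W_n$.
> 4. Let $\hat r$ be $\hat g-h$ clipped to $[0,1]$.
> 5. Let $u(z)$ be the expectation of $\min\{1,|\hat g(z)-f_1(z)-h(z)|\}$ in a simulation of Steps 1–3. The simulation keeps $\mu$, and uses fresh decoys and fresh labels generated from $f_1\sim\mu$.
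>
> *Inference*
>
> 6. Draw $N$ responses to $x$, with empirical frequencies $\hat\pi$. Keep $\hat{\mathcal Y}_\alpha=\{y:\hat\pi(y)\ge\alpha\}$.
> 7. From $\hat{\mathcal Y}_\alpha$, submit the $\lceil k/2\rceil$ responses with the largest $\hat r$ and the $\lfloor k/2\rfloor$ responses with the largest $u$.

In Step 7, ties follow a fixed order and the two groups may overlap. If there are too few survivors to fill a group, it takes all of them.

**Theorem 5.1 (Exchange inequality).** For every $\mathcal F$, $\nu$, $n$ and $k$, there is a distribution $\Pi$ with the following property. Under Assumption 3.1, for every $r^*\in\mathcal F_0$, every $N$ and every $\alpha>0$, DaH satisfies

$$\mathbb E\Big[\max_{y\in\hat{\mathcal Y}_\alpha}r^*(x,y)-\max_{y\in\tilde{\mathcal Y}}r^*(x,y)\Big]\le\frac{12\,\epsilon_k(\mathcal F,nk)}{\sqrt\alpha}.\tag{3}$$

If Assumption 3.2 also holds and $\alpha=1/(2C^*)$, then

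$$\mathrm{Regret}\le17\sqrt{C^*}\,\epsilon_k(\mathcal F,nk)+e^{-N/(8C^*)}.\tag{4}$$

The priors are a device of the algorithm: the guarantee holds for each fixed $r^*$. Like the bound for BoM, (4) does not deteriorate as $N$ grows.

The theorem also covers open-ended tasks in which responses never repeat. With $\alpha=1/N$, (3) compares DaH with a perfect verifier that inspects all $N$ samples. If the optimal responses have total probability at least $1/C^*$, the regret is at most $12\sqrt N\,\epsilon_k(\mathcal F,nk)+e^{-N/C^*}$.

To evaluate the rate, recall that a norm $\|\cdot\|_{\mathcal F}$ has *type $p\in[1,2]$ with constant $T$* if, for all finite sequences $(f_i)$ and independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum_i\sigma_if_i\Big\|_{\mathcal F}^2\le T^2\Big(\sum_i\|f_i\|_{\mathcal F}^p\Big)^{2/p}.$$

Hilbert norms, including kernel norms, have type 2. The $\ell_p$ norm has type $p$. In both cases $T=1$.

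**Proposition 5.2.** For every $\delta>0$, the quantity $\epsilon_k^2(\mathcal F,nk)$ is at most

- (a) $\delta^2+H(\delta)/n$ for any class;
- (b) $k\delta^2+H(\delta)/(nk)$ if $\mathcal F$ is convex;
- (c) $16T^2k^{2/p-1}\delta^2+(H(\delta)+2)/(nk)$ if $\mathcal F$ is the unit ball of a norm of type $p$ with constant $T$.

Part (a) recovers the usual Pass@1 rate. For $p=2$, part (c) gives that same rate with $nk$ in place of $n$. Substituting $\delta=(nk^{2/p})^{-s/(2s+1)}$ in (b) and (c) gives the following scaling law.

**Corollary 5.3.** Suppose $H(\delta)\le A\delta^{-1/s}$ for all $\delta>0$. Let $\mathcal F$ be a unit ball of type $p$, or any convex class with $p=1$, and let $s>1/p-1/2$. In the setting of (4),

$$\mathrm{Regret}\le c\sqrt{C^*}\,(nk^\beta)^{-\frac{s}{2s+1}}+e^{-N/(8C^*)},\qquad\beta=1-\frac{1/p-1/2}{s},$$

where $c$ depends only on $A$ and $T$.

In particular, every convex class with smoothness above $1/2$ gets a polynomial improvement in $k$, with no further assumption on its structure.

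**Computational complexity.** Inference needs values of $\hat r$ and $u$ for at most $1/\alpha$ responses. The distribution $\Pi$ solves a zero-sum game that involves no labels, and we do not claim that it can be computed efficiently. For linear and kernel classes, Steps 1–5 have an explicit replacement.

**Theorem 5.4.** Let $r^*$ be any $[0,1]$-valued reward that satisfies Assumption 3.2. Let $a_D$ be its $\|\cdot\|$-distance from the span of orthonormal functions $\phi_1,\dots,\phi_D$. Suppose the pairs $(z_i,R_i)$ are i.i.d. with $z_i\sim\nu$, $\mathbb E[R_i|z_i]=r^*(z_i)$ and $\mathbb E[R_i^2|z_i]\le2$. Run Steps 6–7 with $\alpha=1/(2C^*)$, $\hat r=\hat r_D$ and $u^2=\frac2n\sum_{j\le D}\phi_j^2$. Then

$$\mathrm{Regret}\le\sqrt{C^*}\Big(4a_D+6\sqrt{\frac{D}{nk}}\Big)+e^{-N/(8C^*)}.$$

This includes binary labels. On $\mathcal F^s$ we have $a_D\le D^{-s}$, so the best size is $D\asymp(nk)^{1/(2s+1)}$. The reward model should be as large as it would be with $k$ times more data.

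*Proof sketch of Theorem 5.1.* Let $G(z)$ be the regression error at $z$, truncated at 1, and let $m(z)$ be its mean given $r^*$. There are three sources of regret.

1. The high-scoring submissions may all be overestimated. There are about $k/2$ of them, so this costs the root mean square of $G$ divided by $\sqrt k$, as in Di et al. (2025).
2. The best response may be underestimated by its predicted amount $u$. If it is not submitted, about $k/2$ other responses are at least as uncertain, so this cost is also divided by $\sqrt k$.
3. Its error may exceed the prediction, which costs $\|(m-u)_+\|$.

The decoys control the third term. Suppose for the moment that $r^*\sim\mu$. Then $G$ depends symmetrically on $k$ independent rewards, and any one of them explains at most a $1/k$ share of its variance. Hence $\mathbb E\|m-u\|^2\le\mathbb E\|G\|^2/k$.

All three terms are therefore of order $(\mathbb E\|G\|^2/k)^{1/2}$, before the factor $\alpha^{-1/2}$ from the filter. An information bound shows that this is $O(\epsilon_k(\mathcal F,nk))$. A minimax argument removes the supposition that $r^*\sim\mu$. Appendix B has the details.

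## 6 General Lower Bounds

**Theorem 6.1.** Let $C^*\ge2k$. In each case below, there are $\rho$, $\pi_{\rm ref}$ and a class $\mathcal F$ of the stated kind for which every algorithm has

$$\mathrm{Regret}\ge\tfrac1{24}\min\{1,\mathcal R\}$$

for some $r^*$ satisfying Assumptions 3.1 and 3.2. This holds even if the algorithm knows $\nu$ and may submit any $k$ responses.

- (i) If $D\ge2k$: a linear class of dimension at most $D$, with $\mathcal R=\sqrt{C^*D/(nk)}$.
- (ii) If $p\in[1,2]$, $s>1/p-1/2$ and $n\ge(2k)^{2s\beta}$: a unit ball of type $p$ with $T=1$ and $H(\delta)\le A\delta^{-1/s}$, with $\mathcal R=\sqrt{C^*}(nk^\beta)^{-s/(2s+1)}$. Here $\beta$ is as in Corollary 5.3, and $A$ depends only on $s$ and $p$.
- (iii) If $4k^2\le\min\{C^*,K\}$: a class of at most $K$ functions, with $\mathcal R=\sqrt{C^*\log K/n}$.

These bounds match Theorem 5.4, Corollary 5.3 and Proposition 5.2(a), respectively. Part (ii) gives the kernel row of Table 1 at $p=2$ and the convex row at $p=1$. Part (iii) shows that a bound on the size of the class cannot by itself yield any gain from $k$.

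Some restriction like $C^*\ge2k$ is necessary. When $k\ge C^*$, one can submit every response of probability at least $1/C^*$.

## 7 Conclusion

With a learned reward model, $k$ submissions are worth a factor $k^\beta$ in labels, and the geometry of the reward class sets $\beta$. Realizing this gain requires training the reward model with $k$ in mind.

Our lower bounds are worst-case within each family, and we do not claim that Theorem 5.1 is tight for every individual class. The general theorem also relies on additive noise. Extending it to noisy binary or preference labels, finding efficient decoy distributions, and testing the method empirically remain open.

## Appendix A: Comparison with Di et al. (2025)

Di et al. prove that the $\epsilon_{\rm opt}$ term in (1) is unavoidable. In their model, an adversary chooses the reward model's error, and the algorithm has no information about where that error lies. Theorem 5.1 is consistent with their bound because DaH trains the reward model itself and obtains such information through $u$.

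Their guarantee holds for each prompt, in terms of that prompt's errors. Ours averages over prompts and training data, and is stated in terms of the number of labels. We do not require the optimal response to be unique or to have reward 1.

## Appendix B: Theoretical Guarantees of DaH

The proof of Theorem 5.1 uses three lemmas. The first analyzes selection, the second the decoys, and the third the regression step.

### B.1 Selection

**Lemma B.1.** Fix $r^*$ and a deterministic function $u\ge0$. Let $\hat r$ and $G\ge|\hat r-r^*|$ be random functions that are independent of the test prompt and test samples. Put $m(z)=\mathbb EG(z)$. For Steps 6–7, the left side of (3) is at most $\Psi/\sqrt\alpha$, where

$$\Psi=\|(m-u)_+\|+\sqrt{2/k}\,\Big(\|u\|+\sqrt{\mathbb E\|G\|^2}\Big).$$

*Proof.* Write $Y=\hat{\mathcal Y}_\alpha$ and $|\psi|_Y=(\sum_{y\in Y}\psi(x,y)^2)^{1/2}$. Markov's inequality gives $\mathbb P(y\in Y\mid x)\le\pi_{\rm ref}(y|x)/\alpha$. By Jensen's inequality, every $\psi$ independent of $(x,Y)$ therefore satisfies

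$$\mathbb E|\psi|_Y\le\sqrt{\mathbb E\|\psi\|^2/\alpha}.\tag{5}$$

Call the difference inside the expectation in (3) the gap. It is zero if $Y$ is empty. Otherwise let $y^\circ$ be the first maximizer of $r^*(x,\cdot)$ on $Y$, and let $U$ be the group selected by $u$. Both are determined by $(x,Y)$. We now omit $x$ from the notation.

If $y^\circ$ is submitted, the gap is zero. If it is not, then $y^\circ\notin U$, and $\lceil k/2\rceil$ submitted responses have score at least $\hat r(y^\circ)$. One of them, $\tilde y$, has $G(\tilde y)\le\sqrt{2/k}\,|G|_Y$. Moreover $r^*(y^\circ)-r^*(\tilde y)\le G(y^\circ)+G(\tilde y)$. In both cases,

$$\text{gap}\le G(y^\circ)\mathbf 1[y^\circ\notin U]+\sqrt{2/k}\,|G|_Y.$$

Given $(x,Y)$, the first term has mean $m(y^\circ)\mathbf 1[y^\circ\notin U]$. If $y^\circ\notin U$, then all $\lfloor k/2\rfloor+1\ge k/2$ members of $U\cup\{y^\circ\}$ have uncertainty at least $u(y^\circ)$. Hence $u(y^\circ)\le\sqrt{2/k}\,|u|_Y$. Since $m\le u+(m-u)_+$,

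$$m(y^\circ)\mathbf 1[y^\circ\notin U]\le\sqrt{2/k}\,|u|_Y+|(m-u)_+|_Y.$$

Take expectations and apply (5) to $G$, $u$ and $(m-u)_+$. ∎

### B.2 Decoys and regression

Fix a finitely supported prior $\mu$ on $\mathcal F_0$. In a run of DaH with this prior, put

$$g=r^*+h,\qquad G=\min\{1,|\hat g-g|\}.$$

Since $r^*$ takes values in $[0,1]$, clipping ensures $|\hat r-r^*|\le G$. Let $m_f(z)$ be the mean of $G(z)$ when $r^*=f$.

In the next two lemmas only, $r^*=f_1$ is drawn from $\mu$, independently of the decoys. Then $u(z)=\mathbb EG(z)$ by Step 5. Let $V=\mathbb E\|G\|^2$.

**Lemma B.2.** $\mathbb E\|m_{f_1}-u\|^2\le V/k$.

*Proof.* The modified labels are $g(z_i)+\eta_i$, and Step 3 sees only the modified data. So the conditional law of $G$ given $(f_1,\dots,f_k)$ depends only on their sum $g$. By symmetry, $\mathbb E[G(z)\mid f_i]=m_{f_i}(z)$ for every $i$.

Fix $z$. The variables $X_i=m_{f_i}(z)-u(z)$ are independent and centered, with a common variance $v$. Conditioning on $f_i$ gives $\mathbb E[G(z)X_i]=v$. By Cauchy–Schwarz,

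$$(kv)^2=\Big(\mathbb E\Big[G(z)\sum_iX_i\Big]\Big)^2\le\mathbb E[G(z)^2]\cdot kv.$$

Thus $v\le\mathbb E[G(z)^2]/k$. Average over $z\sim\nu$. ∎

**Lemma B.3.** $V\le9k\,\epsilon_k^2(\mathcal F,nk)$.

*Proof.* Let $P_g$ be the law of $(z,g(z)+\eta)$, and write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For Gaussian noise,

$$\mathrm{Hel}^2(P_g,P_{\hat g})=2\,\mathbb E_{z\sim\nu}\big[1-e^{-(g(z)-\hat g(z))^2/8}\big].$$

Concavity and $1-e^{-1/8}>1/9$ give $\min\{1,t^2\}\le9(1-e^{-t^2/8})$. Therefore $\|G\|^2\le\frac92\mathrm{Hel}^2(P_g,P_{\hat g})$.

Let $\bar P=\mathbb E[P_g\mid W_{1:n}]$. Given $W_{1:n}$, the functions $g$ and $\hat g$ are i.i.d. For i.i.d. vectors $a,a'$ in a Hilbert space and any fixed $b$, we have $\mathbb E|a-a'|^2\le2\mathbb E|a-b|^2$. Apply this to square roots of densities, and use $\mathrm{Hel}^2\le\mathrm{KL}$:

$$V\le9\,\mathbb E\,\mathrm{KL}(P_g\,\|\,\bar P)=9\,I(g;W_{n+1}\mid W_{1:n}),$$

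where $W_{n+1}$ is one more draw from $P_g$.

The quantity $I(g;W_{t+1}\mid W_{1:t})$ is the conditional entropy of $W_{t+1}$ given $W_{1:t}$, minus a constant. By exchangeability it is nonincreasing in $t$. The chain rule then gives $V\le9I(g;W_{1:n})/n$.

Write $g=\sqrt k\,\bar g$, and take any $q$ as in Definition 3.3, conditionally independent of the data given $g$. Then

$$I(g;W_{1:n})\le I(g;q)+I(g;W_{1:n}\mid q)\le I(\bar g;q)+\mathbb E\,\mathrm{KL}\big(P_g^{\otimes n}\,\|\,P_{\sqrt kq}^{\otimes n}\big).$$

The last term equals $\frac{nk}2\mathbb E\|\bar g-q\|^2$. Taking the infimum over $q$ yields

$$I(g;W_{1:n})\le nk\,\epsilon_k^2(\mathcal F,nk),\tag{6}$$

and the lemma follows. ∎

### B.3 Proof of Theorem 5.1

Write $\epsilon=\epsilon_k(\mathcal F,nk)$. Let $\Psi(\mu,f)$ be the quantity in Lemma B.1 when DaH uses the prior $\mu$ and $r^*=f$. For (3), it suffices to find $\Pi$ with

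$$\mathbb E_{\mu\sim\Pi}\Psi(\mu,f)\le12\epsilon\quad\text{for all }f\in\mathcal F_0.\tag{7}$$

If $\epsilon=0$, then (6) shows that all members of $\mathcal F_0$ agree $\nu$-almost everywhere, so $\Psi=0$. Assume $\epsilon>0$.

**Step 1: The average over the prior.** Jensen's inequality gives $\|u\|\le\sqrt V$. With Lemmas B.2 and B.3 and Jensen's inequality again, every $\mu$ satisfies

$$\mathbb E_{f\sim\mu}\Psi(\mu,f)\le(1+2\sqrt2)\sqrt{V/k}\le11.5\,\epsilon.\tag{8}$$

**Step 2: Reduction to a finite class.** Suppose $f,f'\in\mathcal F_0$ and $\|f-f'\|_\infty\le\tau$. By Pinsker's inequality, the laws of $(h,\hat g)$ under $f$ and $f'$ are within $\sqrt n\,\tau/2$ in total variation. For fixed $(h,\hat g)$, the function $G$ lies in $[0,1]$ and changes by at most $\tau$. Hence $m_f(z)$ and $\mathbb E\|G\|^2$ change by at most $(2+\sqrt n)\tau$.

So $\Psi(\mu,\cdot)$ is uniformly continuous, with a modulus that does not depend on $\mu$. The set $\mathcal F_0$ is totally bounded. We can therefore choose a finite $\mathcal F_1\subseteq\mathcal F_0$ such that each $f\in\mathcal F_0$ has some $f'\in\mathcal F_1$ with $|\Psi(\mu,f)-\Psi(\mu,f')|\le\epsilon/4$ for all $\mu$.

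**Step 3: Separation.** Let $\mathcal K\subset\mathbb R^{\mathcal F_1}$ be the convex hull of the vectors $\Psi(\mu,\cdot)$, as $\mu$ ranges over priors on $\mathcal F_1$. Suppose that $\mathcal K$ misses the open convex set $\{w:w_f<11.75\epsilon\text{ for all }f\}$. A separating hyperplane then gives a probability vector $\lambda$ with $\sum_f\lambda_fw_f\ge11.75\epsilon$ for all $w\in\mathcal K$. Taking $w=\Psi(\lambda,\cdot)$ contradicts (8).

Thus some finite mixture $\Pi$ has $\mathbb E_{\mu\sim\Pi}\Psi(\mu,f)<11.75\epsilon$ on $\mathcal F_1$. Step 2 gives (7). This $\Pi$ does not depend on $N$ or $\alpha$, which proves (3).

**Step 4: Coverage.** With $\alpha=1/(2C^*)$, the Chernoff bound gives $\mathbb P(y^*(x)\notin\hat{\mathcal Y}_\alpha)\le e^{-N/(8C^*)}$. Rewards lie in $[0,1]$, so the regret exceeds the left side of (3) by at most this probability. Since $12\sqrt2<17$, we obtain (4). ∎

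### B.4 Proof of Proposition 5.2

Fix $\mu$ and a minimal $\delta$-cover of $\mathcal F$. Let $Q(f)$ be a nearest center to $f$. In each case we bound $I(\bar g;q)$ by the Shannon entropy of $q$.

(a) Take $q=k^{-1/2}\sum_i\big(Q(f_i)+\mathbb E[f_i-Q(f_i)]\big)$. The residuals are independent and centered, so $\mathbb E\|\bar g-q\|^2\le\delta^2$. The entropy of $q$ is at most $kH(\delta)$.

(b) By convexity, $\bar g/\sqrt k\in\mathcal F$. Take $q=\sqrt k\,Q(\bar g/\sqrt k)$. The squared error is at most $k\delta^2$, and the entropy is at most $H(\delta)$.

(c) Let $g_0=\bar g-\mathbb E\bar g$ and $b=2Tk^{1/p-1/2}$. With independent copies $f_i'$, symmetrization and the type inequality give

$$\mathbb E\|g_0\|_{\mathcal F}^2\le\frac1k\,\mathbb E\Big\|\sum_i\sigma_i(f_i-f_i')\Big\|_{\mathcal F}^2\le b^2.$$

Put $J=1+\lfloor\|g_0\|_{\mathcal F}/b\rfloor$. Then $\mathbb EJ\le2$, $\mathbb EJ^2\le4$ and $g_0/(Jb)\in\mathcal F$. Take $q=\mathbb E\bar g+Jb\,Q(g_0/(Jb))$. Its mean squared error is at most $4b^2\delta^2=16T^2k^{2/p-1}\delta^2$.

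Comparison with the distribution $(2^{-j})_{j\ge1}$ bounds the entropy of $J$ by $(\log2)\,\mathbb EJ<2$. So the entropy of $q$ is at most $H(\delta)+2$. ∎

### B.5 Proof of Theorem 5.4

We have $\hat r_D(z)=\frac1n\sum_iR_i\sum_{j\le D}\phi_j(z)\phi_j(z_i)$. Its mean is the projection $\bar r$ of $r^*$ onto the span of $\phi_1,\dots,\phi_D$. By orthonormality, its variance at $z$ is at most $\frac2n\sum_{j\le D}\phi_j(z)^2=u(z)^2$.

Take $G=|\hat r_D-r^*|$. Then $m\le u+|\bar r-r^*|$, $\|u\|^2=2D/n$ and $\mathbb E\|G\|^2\le a_D^2+2D/n$. Hence

$$\Psi\le(1+\sqrt2)\,a_D+4\sqrt{D/(nk)}.$$

Apply Lemma B.1 with $\alpha=1/(2C^*)$, and finish as in Step 4 above. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Ranking by score (Theorem 4.1)

Take $D$ equally likely prompts, each with $C^*$ equally likely responses. Let $\mathcal F$ be the span of the $D$ indicators of the pairs $(x,1)$. Set $r^*(x,y)=\Delta\mathbf 1[y=1]$, where $\Delta=\min\{1,\sqrt{C^*D/n}\}$.

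Let $n_x$ be the number of labels at $(x,1)$. Least squares scores $(x,1)$ by the mean of those labels, or by 0 if there are none. It scores every other response 0.

Let $\Phi$ be the standard normal distribution function. The map $t\mapsto\Phi(-\Delta\sqrt t)$ is convex and $\mathbb En_x=n/(C^*D)$, so

$$\mathbb P(\hat r(x,1)\le0)\ge\mathbb E\,\Phi(-\Delta\sqrt{n_x})\ge\Phi(-1).$$

On this event, response 1 is no more likely to be submitted than if all scores were 0. By symmetry, that probability is at most $k/C^*\le1/2$. The regret is at least $\Delta\Phi(-1)/2\ge\Delta/13$. ∎

### C.2 Training for prediction (Theorem 4.2)

Take two equally likely prompts. The first has $D$ responses of positive probability, one of them of probability $1/2$. Let $\phi_1,\dots,\phi_D$ be their normalized indicators.

The second prompt has responses $1,\dots,2k$ of probability $1/C^*$ each, with any remaining mass on response 0. Let $\phi_{D+j}=\sqrt{2C^*}\,\mathbf 1_{(2,j)}$ for $j\in[2k]$.

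Draw $v$ uniformly from $[2k]$. Set $r^*=\Delta\mathbf 1_{(2,v)}$ with $\Delta=\min\{1,\sqrt{C^*}(2D)^{-s}\}$. Since $D+v\le2D$, this function lies in $\mathcal F^s$, and Assumption 3.2 holds.

The estimator $\hat r_D$ uses only labels from the first prompt, so it is independent of $v$. On the second prompt, the strategy therefore misses $v$ with probability at least $1/2$. The regret, averaged over $v$, is at least $\Delta/4$. ∎

### C.3 General lower bound (Theorem 6.1)

Fix integers $S\ge1$ and $M$ with $2k\le M\le C^*$. Take $S$ equally likely prompts. Each has responses $1,\dots,M$ of probability $1/C^*$, with any remaining mass on response 0. For $v\in[M]^S$, let

$$r_v(x,y)=\Delta\mathbf 1[y=v_x].$$

Each $r_v$ satisfies Assumption 3.2.

**Lemma C.1.** If $\Delta\le1$ and $n\Delta^2/(SC^*)\le\frac13\log(M/k)$, then every algorithm has regret at least $\Delta/4$ for some $r_v$.

*Proof.* Draw $v$ uniformly. Condition on the test prompt $x$ and on all coordinates of $v$ except $v_x$. Put $L=\log(M/k)\ge\log2$.

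Compare the joint law of $v_x$ and the data with the law in which the reward on prompt $x$ is replaced by zero. The KL divergence of the first from the second is $n\Delta^2/(2SC^*)\le L/6$.

Let $a$ and $a_0$ be the probabilities that $v_x$ is submitted under the two laws. Under the second law the data are independent of $v_x$, so $a_0\le k/M=e^{-L}$. Data processing gives $\mathrm{kl}(a,a_0)\le L/6$, where $\mathrm{kl}$ is the binary divergence.

The function $L\mapsto\mathrm{kl}(3/4,e^{-L})$ exceeds $0.13>(\log2)/6$ at $L=\log2$. Its derivative is $\frac34-\frac1{4(e^L-1)}\ge\frac12$ for $L\ge\log2$. So it always exceeds $L/6$, which forces $a\le3/4$. Every miss costs $\Delta$, and averaging completes the proof. ∎

The functions $\phi_{x,j}=\sqrt{SC^*}\,\mathbf 1_{(x,j)}$, for $x\in[S]$ and $j\in[M]$, are orthonormal. In this basis, $r_v$ has $S$ nonzero coefficients, each equal to $\Delta/\sqrt{SC^*}$.

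For parts (i) and (ii), take $M=2k$ and $\Delta=\min\{1,\frac13\sqrt{SC^*/n}\}$. Since $1/9<(\log2)/3$, Lemma C.1 gives

$$\mathrm{Regret}\ge\tfrac1{12}\min\big\{1,\sqrt{SC^*/n}\big\}\tag{9}$$

for any class that contains every $r_v$.

**Part (i).** Let $S=\lfloor D/(2k)\rfloor\ge D/(4k)$, and let $\mathcal F$ be the span of the $\phi_{x,j}$. Apply (9).

**Part (ii).** Put $\kappa=1/p-1/2$, so that $s\beta=s-\kappa>0$. Define

$$S=\Big\lfloor\big(n(2k)^{-2s\beta}\big)^{\frac1{2s+1}}\Big\rfloor\ge1,\qquad D=2kS,\qquad\mathcal F=\Big\{\sum_{x,j}\theta_{x,j}\phi_{x,j}:\|\theta\|_p\le D^{-s\beta}\Big\}.$$

The coefficient vector of $r_v$ has $\ell_p$ norm at most $S^{1/p}/\sqrt n$. This is at most $D^{-s\beta}$, because $1/p+s\beta=s+1/2$ and $S^{s+1/2}\le\sqrt n\,(2k)^{-s\beta}$. So $r_v\in\mathcal F$.

We also have $S/n\ge\frac14(nk^\beta)^{-2s/(2s+1)}$, so (9) gives the claimed regret. The class is the unit ball of a rescaled $\ell_p$ norm, which has type $p$ with $T=1$.

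It remains to bound the entropy. By Schütt (1984), for each integer $\ell\ge1$, the unit ball of real $\ell_p^D$ can be covered by $2^{\ell-1}$ Euclidean balls of radius

$$c_p\Big(\frac{\log(1+D/\ell)}{\ell}\Big)^{\kappa}\quad\text{if }\ell\le D,\qquad c_p\,2^{-\ell/D}D^{-\kappa}\quad\text{if }\ell\ge D.$$

Multiply by $D^{-(s-\kappa)}$ and write $t=\ell/D$. The two radii become $c_p\ell^{-s}t^{s-\kappa}\log^\kappa(1+1/t)$ for $t\le1$, and $c_p\ell^{-s}t^s2^{-t}$ for $t\ge1$.

Since $s>\kappa$, both are at most $c\,\ell^{-s}$ for a constant $c=c(s,p)$. Taking $\ell=\lceil(c/\delta)^{1/s}\rceil$ gives $H(\delta)\le(c/\delta)^{1/s}$.

**Part (iii).** Let $M=4k^2$, $S=\lfloor\log K/\log M\rfloor\ge1$ and $\mathcal F=\{r_v:v\in[M]^S\}$, so that $|\mathcal F|\le K$. Since $\log(M/k)\ge\frac12\log M$, Lemma C.1 applies with

$$\Delta^2=\min\Big\{1,\frac{SC^*\log M}{6n}\Big\}\ge\min\Big\{1,\frac{C^*\log K}{12n}\Big\}.$$

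The regret is at least $\Delta/4\ge\frac1{24}\min\{1,\sqrt{C^*\log K/n}\}$. ∎
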